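# LEVEL-INDEPENDENT FINITE EXPANSIONS FOR TAIL PROBABILITIES OF MATÉRN-TYPE AND SMOOTH GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many independent Gaussian variables are needed to reproduce the excursion probabilities of a unit variance Gaussian field on a $d$-dimensional cube, in relative terms and over all subsets at once. For Matérn-type fields of smoothness $\alpha/2\ne1$, the best $n$-term expansion has relative error of exact order $n^{-1/2-\alpha/d}$, uniformly over all levels $b\ge1$. For nondegenerate continuously differentiable fields, $d+2$ terms make the relative error vanish as $b\to\infty$. If such a field is stationary and $d\ge2$, fewer terms do not. We also find the exact order of the distortion with which a fractional Brownian helix can be placed in $R^n$, improving bounds of Kahane and Talagrand.

## 1 INTRODUCTION

Let $f$ be a continuous, centered Gaussian field of unit variance on $T=[0,1]^d$. Our concern is with the probabilities

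$$p_f(S,b)=P\Big(\sup_{t\in S}f(t)>b\Big),\qquad S\subset T.$$

In signal detection these are the false alarm probabilities of the possible search regions.

Section 5 of (Adler, Blanchet, and Liu 2008) gives an asymptotically optimal importance sampler for fields with a finite Karhunen-Loève expansion,

$$g(t)=\sum_{i=1}^n Z_i\sigma_i(t),\qquad (1)$$

where the $Z_i$ are independent standard normals and the $\sigma_i$ need not be orthogonal. The analysis there keeps $n$ fixed. To reach other fields, those authors suggest truncating an infinite expansion, with $n=O(\log b)$ when the terms decay exponentially. Under truncation some growth is unavoidable, since any loss of variance sends $p_g/p_f$ to zero at the point concerned.

The $\sigma_i$, however, are ours to choose. This raises a question which seems not to have been asked. *Does $n$ have to grow with $b$ at all, and if not, how many terms are needed to reproduce every $p_f(S,b)$?*

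We make three contributions. Firstly, for Matérn-type fields of smoothness $\alpha/2\neq1$, relative accuracy $\varepsilon$ for all $S$ and all $b\ge1$ takes a number of terms of exact order

$$\varepsilon^{-2d/(d+2\alpha)}.$$

Secondly, when only the limit $b\to\infty$ matters, we find a dichotomy among fields with no two points perfectly correlated. If $E(f(s)-f(t))^2\sim c|s-t|^\alpha$ with $\alpha<2$, the order above is still exact. If $f$ has a continuous, nondegenerate gradient, then $d+2$ terms give asymptotically zero error, and this number is minimal for stationary fields with $d\ge2$.

Thirdly, for $0<H<1$ we show that the least distortion of the metric $|s-t|^H$ on $R^d$ under maps into $R^n$ is $1+\Theta(n^{-1/2-2H/d})$.

Section 2 defines our criteria, and Section 3 reviews earlier work. Section 4 proves a multiplicative comparison theorem for excursion probabilities. Section 5 constructs the expansions, Section 6 proves the optimality results, and Section 7 gives two examples.

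## 2 ACCURACY OF FINITE EXPANSIONS

All fields are continuous, centered and Gaussian. We write $C_f$ for the covariance and $\rho_f(s,t)^2=E(f(s)-f(t))^2$, so that $\rho_f^2=2(1-C_f)$ under unit variance. The standard normal distribution function is $\Phi$, and $\Psi=1-\Phi$. The letters $K,\kappa$ denote positive constants which may change from line to line. They never depend on $n$, $S$ or $b$, and $\asymp$ means equality up to such constants.

**Definition 1** *An $n$-term field is a field (1) with $\sigma=(\sigma_1,\dots,\sigma_n)$ continuous. Put*

$$\Delta_g(b)=\sup_{\emptyset\ne S\subset T}\left|\frac{p_g(S,b)}{p_f(S,b)}-1\right|.$$

*With infima taken over all $n$-term fields, the uniform error and the tail error are*

$$e_n(f)=\inf_g\sup_{b\ge1}\Delta_g(b),\qquad e_n^\infty(f)=\inf_g\limsup_{b\to\infty}\Delta_g(b).$$

**Definition 2** *A stationary unit variance field is of Matérn type with index $\alpha>0$ if $C_f>0$ on $T\times T$ and it has a smooth spectral density $w$ such that, for all multi-indices $\beta$,*

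$$w(\xi)\ge\kappa(1+|\xi|)^{-d-\alpha},\qquad |\partial^\beta w(\xi)|\le K_\beta(1+|\xi|)^{-d-\alpha-|\beta|}.$$

The Matérn fields, with $w\propto(\lambda^2+|\xi|^2)^{-(d+\alpha)/2}$, are of this type. They include the Ornstein-Uhlenbeck process and, for $\alpha>4$, twice differentiable fields. If $\alpha\ne2$, a field of Matérn type satisfies

$$A^{-1}|s-t|^h\le\rho_f(s,t)\le A|s-t|^h\qquad (2)$$

on $T$, for some $A\ge1$ and with $h=\min(\alpha/2,1)$.

## 3 EXCURSION PROBABILITIES AND EMBEDDINGS

Later work on simulating excursions discretizes $T$ rather than the expansion. The grids of (Adler, Blanchet, and Liu 2012) grow polynomially with $b$, while (Li and Liu 2015) use a bounded number of random points whose law depends on $b$. Neither produces a single finite model for all levels. For smooth fields and a fixed regular region, the tail is known to be governed by the Riemannian metric that the field induces (Adler and Taylor 2007). General comparison bounds for Gaussian maxima, such as those of (Chernozhukov, Chetverikov, and Kato 2015), control additive rather than relative error.

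The closest results are geometric. For $0<H<1$, the space $(R^d,|s-t|^H)$ has a bi-Lipschitz embedding in finite dimension (Assouad 1983). For $d=1$, distortion $1+O(1/n)$ in $R^n$ was obtained for $H=1/2$ in (Kahane 1981), and $1+O(n^{-H})$ for general $H$ in (Talagrand 1992). The results of (Bartal, Recht, and Schulman 2011) and (Gottlieb and Krauthgamer 2015) cover more general sets, with dimension bounds that grow at least like $\varepsilon^{-2}$ for distortion $1+\varepsilon$.

We borrow from Assouad the idea of reusing coordinates at distant scales and locations. Our extra factor $n^{-1/2}$ is of the kind familiar from the theory of widths (Kashin 1977), and we obtain it by the Gaussian measure argument of (Gluskin 1989).

We use the following standard facts about centered Gaussian variables.

- Dudley's entropy bound, and the Borell-TIS inequality $P(\sup X>E\sup X+x)\le e^{-x^2/2v}$ for a bounded process with variances at most $v$ (Adler and Taylor 2007).
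- The inequality $P(|X_i|\le x_i\text{ for all }i)\ge\prod_iP(|X_i|\le x_i)$ of (Šidák 1967).
- The identity $\partial G/\partial C_{st}=\partial^2G/\partial x_s\partial x_t$, $s\ne t$, for the distribution function $G$ of a vector with nonsingular correlation matrix $C$ (Plackett 1954).

We also need a theorem of (Nash 1954) and (Kuiper 1955). For Riemannian targets, see Section 2.4.9 of (Gromov 1986).

**Theorem 3 (Nash-Kuiper)** *Give a closed $d$-dimensional ball a continuous Riemannian metric. If it has a smooth, strictly length decreasing embedding in a Riemannian manifold of dimension greater than $d$, then it has a $C^1$ isometric embedding in that manifold.*

Finally, let $X,Y$ be standard normal with correlation $c$. Plackett's identity gives

$$P(\max(X,Y)>b)=\Psi(b)+\int_c^1\frac{e^{-b^2/(1+x)}}{2\pi\sqrt{1-x^2}}\,dx.\qquad (3)$$

Since $P(Y>X\mid X=x)=\Psi\big(x\sqrt{(1-c)/(1+c)}\big)$ and $2\Psi(z)\le e^{-z^2/2}$ for $z\geq0$, we also have, for $b>0$,

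$$P(X>b,\,Y>b)\le\Psi(b)\,e^{-b^2(1-c)/4}.\qquad (4)$$

## 4 COMPARING EXCURSION PROBABILITIES

We show that a relative change of $\varepsilon$ in $\rho_f$ produces a relative change of $O(\varepsilon)$ in $p_f(S,b)$. In this section $b\ge1$, the field has unit variance, and (2) is assumed on $S$ for some $h\in(0,1]$. Constants depend only on $d,h,A$ unless we say otherwise.

**Counting cells** The first step is a version of the double sum method (Piterbarg 1996). Divide $T$ into cubic cells of side $1/\lceil\sqrt d\,(Ab)^{1/h}\rceil$, so that points of $S$ in the same cell have $\rho_f\le1/b$. Let $N(S)$ be the number of cells meeting $S$, and choose a representative $u\in S$ in each. With $D_{uu'}=b\rho_f(u,u')$, the lower bound in (2) gives

$$\sum_{u'}(1+D_{uu'}^2)\,e^{-D_{uu'}^2/16}\le K.\qquad (5)$$

Let $S_u$ be the part of $S$ in the cell of $u$, and put

$$f_u^*=\sup_{S_u}f,\qquad y_u=b(b-f(u)),\qquad \Xi_u=b\sup_{t\in S_u}\big(f(t)-C_f(t,u)f(u)\big).$$

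The density of $y_u$ at $y$ is at most $2\Psi(b)e^y$. The variable $\Xi_u\ge0$ is independent of $y_u$. Its mean is bounded by Dudley's inequality, so Borell-TIS gives $P(\Xi_u\ge x)\le Ke^{-x^2/4}$ for $x\geq0$. Since $C_f(t,u)\ge1/2$ on $S_u$, the event $f_u^*\ge b$ forces $\Xi_u\ge y_u/2$. Thus

$$P(f_u^*\ge b\mid y_u=y)\le Ke^{-y^2/16},\qquad y\ge-1.\qquad (6)$$

Integration gives $P(f^*_u\ge b)\le K\Psi(b)$. In the other direction, the number of representatives with $f(u)>b$ has mean $N(S)\Psi(b)$. By (4) and (5), its second moment is at most $K$ times its mean. The union bound and the Cauchy-Schwarz inequality therefore give

$$p_f(S,b)\asymp N(S)\Psi(b).\qquad (7)$$

**Ties at the threshold** Suppose now that $S$ is finite, and that $C=C_f$ is nonsingular on $S$ with all entries at least $1/A$. Let $\mu_{st}\ge0$ be the derivative of $P(\max_Sf\le b)$ with respect to $C_{st}$. We claim that

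$$\sum_{\{s,t\}\subset S}(1-C_{st})\,\mu_{st}\le K\,p_f(S,b).\qquad (8)$$

Write $f(t)=\langle x,\phi_t\rangle$, with $x$ standard Gaussian in $R^{|S|}$ and the $\phi_t$ linearly independent unit vectors. Let $\Gamma_t$ be the facet of $\{\max_S f\le b\}$ on which $f(t)=b$. Integrals over faces will be taken against surface measure times the standard Gaussian density. By Plackett's identity,

$$\mu_{st}=(1-C_{st}^2)^{-1/2}\int_{\Gamma_s\cap\Gamma_t}1 .$$

Consider the vector field

$$V(x)=\sum_u\pi_u\phi_u,\qquad \pi_u=\frac{e^{-y_u}}{\sum_{u'}e^{-y_{u'}}},$$

with sums over representatives. Within the hyperplane of $\Gamma_t$, the outward normal along $\Gamma_s\cap\Gamma_t$ is $(\phi_s-C_{st}\phi_t)/\sqrt{1-C_{st}^2}$. The divergence theorem in that hyperplane gives

$$\sum_{s\ne t}\int_{\Gamma_s\cap\Gamma_t}\frac{\langle V,\phi_s-C_{st}\phi_t\rangle}{\sqrt{1-C_{st}^2}}=\int_{\Gamma_t}\big(\mathrm{div}_tV-\langle x,V\rangle+b\langle V,\phi_t\rangle\big),$$

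where $\mathrm{div}_t$ is the tangential divergence.

Sum this over $t$. On the left, the two numerators belonging to $\{s,t\}$ add up to

$$(1-C_{st})\langle V,\phi_s+\phi_t\rangle\ge2(1-C_{st})/A.$$

On the right, $\langle V,\phi_t\rangle\le1$. The Jacobian of $V$ is $b$ times the covariance matrix of $\phi_u$ under $\pi$, so that $\mathrm{div}_tV\le b\sum_u\pi_u\rho_f(u,t)^2$. Hence the left side of (8) is at most

$$\frac Kb\sum_t\int_{\Gamma_t}\sum_{u'}\pi_{u'}\big(y_{u'}+b^2\rho_f(u',t)^2\big).$$

For $t\in S_u$ we have $b\rho_f(u',t)\le1+D_{uu'}$. Also $\pi_{u'}\le e^{y_u-y_{u'}}$, and $y_{u'}\ge0$ on $\Gamma_t$. The last display is thus at most

$$K\sum_{u,u'}(1+D_{uu'}^2)J_{uu'},\qquad\text{where }\ J_{uu'}=\frac1b\sum_{t\in S_u}\int_{\Gamma_t}e^{y_u-y_{u'}/2}.\qquad (9)$$

The prisms $\{x+z\phi_t:x\in\Gamma_t,\ 0<z\le1/b\}$ are disjoint, because $t$ is the unique maximizer of $f$ on its own prism. As $z$ varies, the Gaussian density changes by a bounded factor and each $y_u$ changes by at most one. Therefore

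$$J_{uu'}\le K\,E\big[e^{y_u-y_{u'}/2};\ f_u^*\ge b,\ y_u\ge-1\big].$$

Given $y_u=y\ge-1$, the variable $y_{u'}$ is normal with mean $D_{uu'}^2/2+C_{uu'}y$ and variance at most $D_{uu'}^2$. The conditional $L^{3/2}$ norm of $e^{-y_{u'}/2}$ is then at most $e^{1/2-D_{uu'}^2/16}$. By Hölder's inequality and (6),

$$J_{uu'}\le K\Psi(b)\,e^{-D_{uu'}^2/16}\int_{-1}^\infty e^{2y-y^2/48}\,dy.$$

Combining this with (9), (5) and (7) proves (8), from which we obtain the comparison theorem.

**Theorem 4** *Let $f$ and $g$ have unit variance, let $0<\varepsilon\le1/2$, and consider the condition*

$$|\rho_g(s,t)^2-\rho_f(s,t)^2|\le\varepsilon\,\rho_f(s,t)^2.\qquad (10)$$

*(a) Suppose that on $S$ both fields satisfy (2), both covariances are at least $1/A$, and (10) holds. Then $|p_g(S,b)/p_f(S,b)-1|\le K\varepsilon$ for all $b\ge1$.*

*(b) Suppose that $f$ satisfies (2) on $T$, that $g$ does so with the same $h$ and any constant, and that (10) holds whenever $|s-t|$ is small enough. Then $\limsup_{b\to\infty}\Delta_g(b)\le K\varepsilon$.*

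*In both parts $K$ depends only on $d,h,A$.*

Proof. (a) By continuity we may take $S$ finite. We may also take the covariances nonsingular: replace each $C$ by $(1-\delta)C+\delta I$ and $A$ by $2A$, and let $\delta\to0$ at the end.

For $0\le\theta\le1$, the covariance $C_\theta=(1-\theta)C_f+\theta C_g$ satisfies the hypotheses of (8), and $|C_g-C_f|\le2\varepsilon(1-C_\theta)$. The corresponding excursion probability thus obeys $|dp_\theta/d\theta|\le K\varepsilon p_\theta$. Integrating proves (a).

(b) Choose $\delta$ so that, for $|s-t|\le\delta$, condition (10) holds and both covariances exceed $1/2$. Then (a) applies, with $2A$ in place of $A$, to every set of diameter at most $\delta$.

Fix a small $\tau>0$. Take a periodic array of disjoint closed cubes of diameter $\delta$ whose complement has density below $\tau$. Define cells using a constant for which both fields satisfy (2). Averaging over translates of the array shows that, for large $b$ and any $S$, some translate $U$ has $N(S\setminus U)\le2\tau N(S)$. By (7), deleting $S\setminus U$ changes $p_f$ and $p_g$ by a relative amount $O(\tau)$, where the constant may depend on $g$.

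Boundedly many cubes meet $T$. For $s,t$ in different cubes, the variance of $f(s)+f(t)$ is bounded away from 4. By Borell-TIS, the probability of exceedances in two cubes is $o(\Psi(b))$, uniformly in $S$ and $U$. The same holds for $g$. So, for each of the two fields,

$$p(S,b)=(1+O(\tau)+o(1))\sum_Qp(S\cap Q,b),$$

with $Q$ ranging over the cubes of $U$. Apply (a) to each term, let $b\to\infty$, and then let $\tau\to0$. ∎

## 5 CONSTRUCTING THE EXPANSION

Let $f$ be of Matérn type with index $\alpha\ne2$, and put $H=\alpha/2$ and $h=\min(H,1)$. Constants may now depend on $f$. We shall keep every term of an infinite expansion of $f$, and replace its independent coefficients by linear combinations of $Z_1,\dots,Z_n$.

**A localized expansion** We use the frame of (Frazier and Jawerth 1985). Take smooth, real, even functions $\chi_0,\chi$ supported in $\{|\xi|<\pi\}$, with $\chi$ vanishing near the origin. Choose them so that $\sum_{j\ge0}\chi_j^2=1$, where $\chi_j(\xi)=\chi(2^{-j}\xi)$ for $j\ge1$.

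An index $I$ consists of a generation $j_I\ge0$ and a location $x_I\in\ell_I\mathbb Z^d$, where $\ell_I=2^{-j_I}$. Set

$$\psi_I(t)=\Big(\frac{\ell_I}{2\pi}\Big)^{d/2}\int e^{i\langle\xi,t-x_I\rangle}\chi_{j_I}(\xi)\sqrt{w(\xi)}\,d\xi .$$

These functions are real, and Parseval's identity on the cubes $[-2^j\pi,2^j\pi]^d$ gives $C_f(s,t)=\sum_I\psi_I(s)\psi_I(t)$. Definition 2 implies $|\partial^\beta\sqrt w|\le K_\beta(1+|\xi|)^{-d/2-H-|\beta|}$. Integration by parts then gives, for a fixed $M>d+2H+1$,

$$|\psi_I(t)|+\ell_I|\nabla\psi_I(t)|\le K\ell_I^H\big(1+|t-x_I|/\ell_I\big)^{-M}.\qquad (11)$$

**Choosing the coefficients** Fix $\eta>0$ so small that $\gamma=2H\eta<\min(H,|1-H|)$. For $j_J\le j_I$, define

$$k=\min(j_I-j_J,\ j_J),\qquad L(I,J)=L(J,I)=2^{\eta k}\big(1+|x_I-x_J|/\ell_J\big).$$

Given $I$, each value of $k$ arises from at most two generations $j_J\le j_I$. Hence

$$\#\{J:\ j_J\le j_I,\ L(I,J)\le x\}\le\sum_{k\ge0}2\,(2x\,2^{-\eta k})^d=K_0x^d.\qquad (12)$$

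Define $R$ by $K_0R^d=n/2$, and let $\omega(x)=x^H1_{\{x>1\}}$. We claim that there are unit vectors $v_I\in R^n$ with

$$|\langle v_I,v_J\rangle|\le Kn^{-1/2}\,\omega\big(L(I,J)/R\big),\qquad I\ne J.\qquad (13)$$

By compactness it suffices to treat finitely many indices, and we choose their vectors in order of nondecreasing generation. On reaching $I$, let $G$ be a standard Gaussian vector in the orthogonal complement of the earlier $v_J$ with $L(I,J)\le R$. By (12), this subspace has dimension at least $n/2$.

Group the other earlier indices according to $2^iR<L(I,J)\le2^{i+1}R$. By (12) and Šidák's inequality, the probability that all of them satisfy $|\langle G,v_J\rangle|\le(L(I,J)/R)^H$ is at least

$$\prod_{i\ge0}\big(1-2\Psi(2^{iH})\big)^{2^{(i+1)d}n/2}=e^{-K_1n}.$$

Meanwhile $P(|G|\le\kappa\sqrt n)\le(3\kappa)^{n/2}<e^{-K_1n}$ for a small enough $\kappa$. Some outcome therefore meets all the constraints and has $|G|>\kappa\sqrt n$. Taking $v_I=G/|G|$ proves (13).

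**The cross terms** Define the continuous map $F(t)=\sum_I\psi_I(t)v_I$, and put

$$B(a,a')=\sum_{I\ne J}\langle v_I,v_J\rangle a_Ia'_J,\qquad \varepsilon_n=n^{-1/2}R^{-2H}\asymp n^{-1/2-\alpha/d}.$$

Fix $s,t\in T$ with $r=|s-t|>0$. Let $a_I=\psi_I(s)-\psi_I(t)$ and $a_I'=\psi_I(s)+\psi_I(t)$. Then

$$\begin{aligned}|F(s)-F(t)|^2&=\rho_f(s,t)^2+B(a,a),\\ |F(t)|^2&=1+B(\psi(t),\psi(t)),\\ |F(s)|^2-|F(t)|^2&=B(a,a').\end{aligned}$$

Let $q_I=\lceil1+\mathrm{dist}(x_I,\{s,t\})/\ell_I\rceil$. Each generation has at most $Kq^d$ indices with $q_I=q$. With $m(\ell)=\ell^H\min(1,r/\ell)$, the bound (11) gives

$$|a_I|\le K\,m(\ell_I)\,q_I^{-M},\qquad |a_I'|\le K\ell_I^Hq_I^{-M},$$

and the triangle inequality gives

$$L(I,J)\le2^{\eta k}\Big(1+\frac r{\max(\ell_I,\ell_J)}\Big)q_Iq_J.\qquad (14)$$

Below, sums over $\ell$ run through $1,\frac12,\frac14,\dots$.

To estimate $B(a,a)$, we may assume by symmetry that $\ell_J=\ell$ and $\ell_I=2^{-i}\ell$ with $i\ge0$, so that $k\le i$. Write $q=q_I$ and $q'=q_J$.

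Consider first the pairs with $\ell\le r$. Here $L(I,J)/R\le\lambda/\ell$, where $\lambda=2^{\eta i+1}rqq'/R$, and

$$\sum_\ell\omega(\lambda/\ell)\,\ell^{2H}=\lambda^H\sum_{\ell<\lambda}\ell^H\le K\lambda^{2H}.$$

Since $\omega$ is nondecreasing, these pairs contribute at most

$$K\varepsilon_nr^{2H}\sum_{i,q,q'}2^{(\gamma-H)i}(qq')^{d+2H-M}\le K\varepsilon_nr^{2H}.\qquad (15)$$

For the pairs with $\ell>r$, use $\omega(x)\le x^{2H}$ and $L(I,J)\le2(\ell_J/\ell_I)^\eta qq'$. They contribute at most

$$K\varepsilon_n\Big(\sum_\ell\ell^{\gamma}m(\ell)\Big)\Big(\sum_\ell\ell^{-\gamma}m(\ell)\Big).$$

If $H<1$, the two sums are $O(r^{H+\gamma})$ and $O(r^{H-\gamma})$. If $H>1$, both are $O(r)$.

The computation leading to (15) also applies to $B(\psi(t),\psi(t))$, on taking $s=t$ in the definition of $q_I$ and replacing $r$ by 1. We conclude that

$$|B(a,a)|\le K\varepsilon_nr^{2h},\qquad |B(\psi(t),\psi(t))|\le K\varepsilon_n.\qquad (16)$$

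For $B(a,a')$, note that $k\le\min(j_I,j_J)$. Whichever index is the coarser, (14) therefore gives

$$L(I,J)\le K(1+r/\ell_I)^{1/2}\,\ell_J^{-1/2-\eta}\,q_Iq_J.$$

Using $\omega(x)\le x^H$ and $\eta<1/2$, we obtain

$$|B(a,a')|\le Kn^{-1/2}R^{-H}\Big(\sum_\ell m(\ell)(1+r/\ell)^{H/2}\Big)\Big(\sum_\ell\ell^{H(1/2-\eta)}\Big)\le K\varepsilon_n^{1/2}r^h.\qquad (17)$$

For large $n$, (16) allows us to set $\sigma=F/|F|$. Substituting (16), (17) and (2) in the identity

$$|\sigma(s)-\sigma(t)|^2=\frac{|F(s)-F(t)|^2-(|F(s)|-|F(t)|)^2}{|F(s)|\,|F(t)|}\qquad (18)$$

proves the following result.

**Theorem 5** *Let $f$ be of Matérn type with index $\alpha\ne2$. For all large $n$, there is an $n$-term field $g$ of unit variance such that*

$$|\rho_g^2-\rho_f^2|\le Kn^{-1/2-\alpha/d}\,\rho_f^2\quad\text{on }T\times T.$$

## 6 THE OPTIMAL NUMBER OF TERMS

The lower bounds on the rate come from a rank argument.

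**Lemma 6** *Let $v(t)=2\int(1-\cos\langle\xi,t\rangle)w(\xi)\,d\xi$ be locally bounded, where $w(\xi)\ge\kappa(1+|\xi|)^{-d-\alpha}$. For every continuous $F:T\to R^n$,*

$$\sup_{s,t\in T}\big|\,|F(s)-F(t)|^2-v(s-t)\big|\ge\kappa\,n^{-1/2-\alpha/d}.$$

Proof. Take $2n$ disjoint subcubes of side $\ell\asymp n^{-1/d}$. Place in each a rescaled copy of a fixed nonzero smooth function with compact support and integral zero. In the span of these copies, the condition $\int\zeta F=0$ leaves at least $n$ dimensions. Choose $\zeta_1,\dots,\zeta_n$ in that subspace, orthonormal in $L^2(T)$.

The copies have disjoint supports, so $\|\nabla\zeta_i\|_2\le K/\ell$. At least half of $\int|\hat\zeta_i|^2$ therefore comes from $|\xi|\le2K/\ell$. Since $\int\zeta_i=0$ and $\int\zeta_iF=0$,

$$\iint\big(|F(s)-F(t)|^2-v(s-t)\big)\zeta_i(s)\zeta_i(t)\,ds\,dt=2\int|\hat\zeta_i|^2w\ge\kappa\ell^{d+\alpha}.$$

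The functions $\zeta_i(s)\zeta_i(t)$ are orthonormal on $T\times T$. By Bessel's inequality, the error has $L^2$ norm at least $\kappa\sqrt n\,\ell^{d+\alpha}$. ∎

Next we see what accuracy forces on $g$. Suppose that $C_f(s,t)<1$ for $s\ne t$, and that $\limsup_b\Delta_g(b)<\varepsilon$, with $\varepsilon$ below a small absolute constant.

One-point sets show that $g$ has unit variance, since otherwise $p_g/p_f$ tends to $0$ or $\infty$. The map $\sigma$ is injective, since $\sigma(s)=\sigma(t)$ would give $p_g/p_f\to1/2$ on $\{s,t\}$.

Now substitute $x=1-y^2/2b^2$ in (3). For either field, if $b\to\infty$ and $b\rho(s,t)\to z\in[0,\infty]$, then

$$p(\{s,t\},b)/\Psi(b)\to2\Phi(z/2).$$

The case $z=\infty$ follows from the finite case by monotonicity and the union bound. Take $b=1/\rho_f(s,t)$ and let $|s-t|\to0$. Every limit point $z$ of $\rho_g/\rho_f$ then satisfies $|\Phi(z/2)/\Phi(1/2)-1|\le\varepsilon$. Consequently,

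$$|\rho_g(s,t)/\rho_f(s,t)-1|\le K\varepsilon\quad\text{whenever }|s-t|>0\text{ is small enough}.\qquad (19)$$

We can now answer the question of Section 1.

**Theorem 7** *If $f$ is of Matérn type with index $\alpha\ne2$, then*

$$e_n(f)\asymp n^{-1/2-\alpha/d}.$$

Proof. For large $n$, the field $g$ of Theorem 5 satisfies (2) and has covariance bounded away from zero, with constants free of $n$. Theorem 4(a) gives the upper bound. For the remaining $n$, take $g=0$.

Conversely, suppose that $\sup_{b\ge1}\Delta_g(b)<\varepsilon$ with $\varepsilon$ small. Then $g$ has unit variance. At $b=1$ the integrand in (3) is positive, and is bounded below on $[-1/2,1)$. Since $C_f>0$, two-point sets give $|C_g-C_f|\le K\varepsilon$ everywhere. Apply Lemma 6 with $F=\sigma$ and $v(s-t)=\rho_f(s,t)^2$. ∎

**Theorem 8** *Let $f$ have unit variance, with $C_f(s,t)<1$ for $s\ne t$.*

*(a) Suppose that $\rho_f(s,t)^2/|s-t|^\alpha\to c\in(0,\infty)$ uniformly as $|s-t|\to0$, where $0<\alpha<2$. Then $e_n^\infty(f)\asymp n^{-1/2-\alpha/d}$.*

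*(b) Suppose that $f$ is continuously differentiable in mean square, and that $\Lambda(t)=\mathrm{Cov}(\nabla f(t))$ is nonsingular on $T$. Then some $(d+2)$-term field has $\Delta_g(b)\to0$ as $b\to\infty$. If $f$ is also stationary and $d\ge2$, then $e_{d+1}^\infty(f)>0$.*

Proof. (a) By compactness, $f$ satisfies (2) with $h=\alpha/2$. A Matérn field of index $\alpha$ and suitable range has the same constant $c$. Apply Theorem 5 to that field. Near the diagonal, the resulting $g$ satisfies (10) relative to $f$, with $\varepsilon=Kn^{-1/2-\alpha/d}$. Theorem 4(b) gives the upper bound.

For the lower bound, take any $g$ satisfying (19). For small $\delta$, the map $F(t)=c^{-1/2}\delta^{-\alpha/2}\sigma(\delta t)$ has $|F(s)-F(t)|^2=|s-t|^\alpha+O(\varepsilon)$ on $T$. Apply Lemma 6 with $v(t)=|t|^\alpha$, for which $w\propto|\xi|^{-d-\alpha}$.

(b) Extend $\Lambda$ to a continuous Riemannian metric on a closed ball containing $T$. A sufficiently small copy of the ball in the unit sphere of $R^{d+2}$ is a strictly length decreasing embedding. Theorem 3 supplies an injective $C^1$ map $\sigma$ into that sphere with $(D\sigma)^\top D\sigma=\Lambda$.

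Both $\rho_f^2$ and $\rho_g^2$ are asymptotic to $\langle s-t,\Lambda(t)(s-t)\rangle$, uniformly as $|s-t|\to0$. By compactness, both fields satisfy (2) with $h=1$. Theorem 4(b) thus applies for every $\varepsilon>0$, and $\Delta_g(b)\to0$.

Now let $f$ be stationary. Measure distance and volume on $T$ in the constant metric $\Lambda$, and fix a ball in $T$ of radius $r<1$. Suppose that a $(d+1)$-term field has $\limsup_b\Delta_g(b)<\varepsilon$, with $\varepsilon$ small. By (19), $\sigma$ maps this ball injectively into the $d$-dimensional unit sphere, and is locally bi-Lipschitz with constant $1+K\varepsilon$.

The image lies in a cap of geodesic radius $(1+K\varepsilon)r$. Its volume is at least $(1+K\varepsilon)^{-d}$ times that of the ball. For $d\ge2$, a cap of radius $r$ has strictly smaller volume than a Euclidean ball of radius $r$. Hence $\varepsilon$ is bounded away from zero. ∎

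The construction also determines the rate in the embedding problem of Section 3.

**Corollary 9** *For fixed $d\ge1$ and $0<H<1$,*

$$\inf_{F:R^d\to R^n}\ \sup_{s\ne t}\left|\frac{|F(s)-F(t)|}{|s-t|^H}-1\right|\asymp n^{-1/2-2H/d}.$$

Proof. Lemma 6 gives the lower bound. For the upper bound, apply Theorem 5 to a Matérn field with $\rho_f(s,t)\sim|s-t|^H$, and let $t_0$ be the center of $T$. By the Arzelà-Ascoli theorem, the maps $t\mapsto\delta^{-H}(\sigma(t_0+\delta t)-\sigma(t_0))$ converge locally uniformly along some sequence $\delta\to0$. The limit has the required distortion. For small $n$, take $F=0$. ∎

For the Brownian helix the true order is thus $n^{-3/2}$, compared with Kahane's bound of $1/n$.

These results have limits. We have assumed unit variance, and have not treated the borderline index $\alpha=2$. We have also counted only Gaussian variables, and make no claim about the cost of computing the $\sigma_i$ or the supremum of $g$.

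## 7 EXAMPLES

**Example 10** *Return to the case that prompted the choice $n=O(\log b)$. Let $f=\sum_{i\ge1}Z_i\sigma_i$ have unit variance and positive covariance. Suppose that it satisfies (2) with $h=1$, and that $\|\sigma_i\|_{C^1}\le Ke^{-\kappa i}$.*

Put $F=(\sigma_1,\dots,\sigma_n)$ and $r=|s-t|$. Then $|F|^2=1+O(e^{-2\kappa n})$, and

$$|F(s)-F(t)|^2=\rho_f^2+O(e^{-2\kappa n}r^2),\qquad |F(s)|^2-|F(t)|^2=O(e^{-2\kappa n}r).$$

By (18) and Theorem 4(a), the truncated field divided by its standard deviation has relative error $O(e^{-2\kappa n})$ for all $S$ and all $b\ge1$. Thus $n=O(\log(1/\varepsilon))$ terms suffice, whatever the level. The sampler of (Adler, Blanchet, and Liu 2008) can then be run with this fixed $n$, and has relative bias at most $\varepsilon$.

**Example 11** *Let $d=1$ in Theorem 8(b), and put $\theta(t)=\int_0^t\Lambda(s)^{1/2}ds$. Suppose that $\theta(1)<2\pi$.*

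The map $\sigma=(\cos\theta,\sin\theta)$ is an isometric embedding, so the proof of Theorem 8(b) applies with only two terms. After this change of time, the cosine process used as a test case in (Adler, Blanchet, and Liu 2008) reproduces every $p_f(S,b)$, with a relative error that vanishes uniformly in $S$ as $b\to\infty$.

## REFERENCES

Adler, R. J., J. Blanchet, and J. Liu. 2008. Efficient simulation for tail probabilities of Gaussian random fields. In *Proceedings of the 2008 Winter Simulation Conference*.

Adler, R. J., J. Blanchet, and J. Liu. 2012. Efficient Monte Carlo for high excursions of Gaussian random fields. *Ann. Appl. Probab.* 22:1167–1214.

Adler, R. J., and J. E. Taylor. 2007. *Random fields and geometry*. Springer.

Assouad, P. 1983. Plongements lipschitziens dans $R^n$. *Bull. Soc. Math. France* 111:429–448.

Bartal, Y., B. Recht, and L. J. Schulman. 2011. Dimensionality reduction: Beyond the Johnson-Lindenstrauss bound. In *Proceedings of SODA 2011*.

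Chernozhukov, V., D. Chetverikov, and K. Kato. 2015. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162:47–70.

Frazier, M., and B. Jawerth. 1985. Decomposition of Besov spaces. *Indiana Univ. Math. J.* 34:777–799.

Gluskin, E. D. 1989. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sbornik* 64:85–96.

Gottlieb, L.-A., and R. Krauthgamer. 2015. A nonlinear approach to dimension reduction. *Discrete Comput. Geom.* 54:291–315.

Gromov, M. 1986. *Partial differential relations*. Springer.

Kahane, J.-P. 1981. Hélices et quasi-hélices. In *Mathematical analysis and applications, Part B*, 417–433. Academic Press.

Kashin, B. S. 1977. Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izvestija* 11:317–333.

Kuiper, N. H. 1955. On $C^1$-isometric imbeddings I, II. *Indag. Math.* 17:545–556, 683–689.

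Li, X., and J. Liu. 2015. Rare-event simulation and efficient discretization for the supremum of Gaussian random fields. *Adv. Appl. Probab.* 47:787–816.

Nash, J. 1954. $C^1$ isometric imbeddings. *Ann. of Math.* 60:383–396.

Piterbarg, V. I. 1996. *Asymptotic methods in the theory of Gaussian processes and fields*. American Mathematical Society.

Plackett, R. L. 1954. A reduction formula for normal multivariate integrals. *Biometrika* 41:351–360.

Šidák, Z. 1967. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62:626–633.

Talagrand, M. 1992. Approximating a helix in finitely many dimensions. *Ann. Inst. H. Poincaré Probab. Statist.* 28:355–363.
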